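# How Much Must an Encoder Memorize in Order to Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck bound of Kawaguchi, Deng, Ji and Huang charges a layer for what its representation retains about the input, $I(X;Z|Y)$, and for what its encoder retains about the training set, $I(\phi;S)$. It then selects the cheapest layer. We ask how small the two quantities can be at the same time, and whether a hidden layer can be cheaper than anything available at the input or the output. For linear regression and halfspace classification with Gaussian inputs of dimension $d\to\infty$, we determine exactly which values of the two informations and the excess risk are attainable, over all learners. The two tasks give opposite answers. In regression, the output layer is always optimal. In classification, a hidden layer is strictly better at every nontrivial accuracy, and the advantage is exponential. Excess risk $\delta$ costs $\frac12\ln\frac1\delta+O(1)$ nats per dimension at either end of a network, but only $\frac32\ln\ln\frac1\delta+O(1)$ at the best hidden layer. We identify the additive constant at that layer, and show that its representation retains asymptotically one nat per input dimension.

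## 1 Introduction

The information bottleneck principle (Tishby et al., 1999) favors representations $Z=\phi(X)$ that predict the label $Y$ and forget the rest of the input $X$. When the encoder $\phi$ is learned from a training set $S$, forgetting alone does not guarantee generalization (Hafez-Kolahi et al., 2020). Kawaguchi et al. (2023, Theorem 2) therefore proved a generalization bound whose main factor is

$$
\min_{l}\ \big[\,I(X;Z_l\mid Y)+I(\phi_l;S)\,\big]. \tag{1}
$$

Here $\phi_l$ consists of the first $l$ layers and $Z_l=\phi_l(X)$. At the input layer the second term vanishes. At the output layer the first term is dropped, which leaves the model information of Xu and Raginsky (2017). In the experiments of Kawaguchi et al., the first term falls with depth, the second rises, and the sum dips at a hidden layer.

That observation concerns particular trained networks. The dip might disappear for a learner that memorizes less at its output, and then the bottleneck term would contribute nothing to the best value of (1). Deciding this requires lower bounds on both terms that hold for every learner. We thus study the following question:

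> *How much must an accurate encoder memorize about the training set in order to forget the input, and when is the total smallest at a hidden layer?*

Our **first contribution** is the exact trade-off for Gaussian linear regression and halfspace classification (Theorem 1). A problem over arbitrary high-dimensional encoders and decoders reduces to one over three scalar random variables. A single gated layer followed by a linear readout attains every point of the trade-off.

Our **second contribution** is to locate the minimum. In regression there is no dip (Theorem 2). In classification there always is one, and it lowers the cost from logarithmic to doubly logarithmic in the inverse excess risk (Theorem 3). Earlier lower bounds on memorization concern the entire model (Bassily et al., 2018; Brown et al., 2021; Feldman et al., 2025). We know of no earlier characterization of the joint region, and no earlier proof that a hidden layer can beat the optimum at both ends.

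## 2 Preliminaries

**Notation.** Information is measured in nats. We write $H$ for entropy, $\mathsf h$ for differential entropy, $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The variables $G,G',G_i$ are independent standard normals.

A teacher $w\sim N(0,I_d)$ defines a distribution $\mathcal P_w$ with $X\sim N(0,I_d)$ and one of two labels:

- *Regression:* $Y=\langle w,X\rangle/\sqrt d+\tau G$ with $\tau>0$, under the squared loss.
- *Classification:* $Y=\operatorname{sign}(\langle w,X\rangle/\sqrt d+\tau G)$ with $\tau\ge0$, under the 0–1 loss.

A learner maps $S\sim\mathcal P_w^{\otimes n}$, possibly at random, to an encoder $\phi$ and a decoder $g$. The encoder is any Markov kernel, so deterministic encoders are included. All objects are parametrized by standard Borel spaces. On a fresh pair $(X,Y)\sim\mathcal P_w$, the model draws $Z\sim\phi(\cdot|X)$ and predicts $g(Z)$. Define

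$$
B=I(X;Z\mid Y,w,\phi),\qquad M=I(\phi;S\mid w),\qquad
\mathcal E=\mathbb E\,\ell(g(Z),Y)-\inf_f\mathbb E\,\ell(f(S,X),Y).
$$

Thus $B$ and $M$ are the two terms of (1), computed for a fixed data distribution and then averaged. The excess risk $\mathcal E$ is measured against the best predictor that uses the same training set.

A triple $(b,m,\delta)\in[0,\infty)^3$ is **achievable** if some sequence of learners satisfies

$$
\limsup_{d\to\infty}B/d\le b,\qquad \limsup_{d\to\infty}M/d\le m,\qquad \limsup_{d\to\infty}\mathcal E\le\delta .
$$

By a diagonal argument, the achievable set is closed. Let $I_{\min}(\delta)$ be the least value of $b+m$ over achievable $(b,m,\delta)$. Let $I_{\rm in}(\delta)$ and $I_{\rm out}(\delta)$ be the least values subject to $m=0$ and to $b=0$, respectively.

The case $m=0$ covers every encoder fixed independently of $S$. The case $b=0$ covers the output layer of every network. Indeed, a binary prediction carries at most $\ln2$ nats, and a real prediction carries $O(\ln d)$ nats once noise of variance $1/d$ is added.

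**Presumption.** With $n=n(d)$ and $\bar w=\mathbb E[w|S]$, we assume that

$$
|\bar w|^2/d\to q\in(0,1)\quad\text{in probability.} \tag{2}
$$

This holds when $n/d\to\alpha$, for almost every $\alpha>0$. To see this, let $w^*$ be an independent sample from the posterior. Barbier et al. (2019, Theorem 2) show that $|\langle w,w^*\rangle|/d$ converges in probability to a constant for almost every $\alpha$. Both likelihoods are log-concave, so the inequality of Brascamp and Lieb (1976) gives

$$
\operatorname{Cov}(w\mid S)\preceq I. \tag{3}
$$

Hence $\langle w,w^*\rangle-|\bar w|^2=O_P(\sqrt d)$. The limit is positive because $\sum_i y_ix_i$ is correlated with $w$, and it is below one because $I(w;S)=O(d)$.

## 3 Main Results

We first describe the achievable set, and then minimize $b+m$ over it for each task.

### 3.1 The exact trade-off

Put $\kappa=\sqrt{q/(1-q+\tau^2)}$ and $\psi(t)=2\Phi(\kappa t)-1$. The excess loss of a prediction $a$, when the normalized Bayes score equals $t$, is

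$$
\rho(a,t)=(a-\sqrt q\,t)^2\ \ \text{(regression)},\qquad
\rho(a,t)=\tfrac12\big(|\psi(t)|-a\psi(t)\big)\ \ \text{(classification, } a=\pm1).
$$

For $\sigma,\theta\in(0,1]$, define

$$
r(y,s)=\min_a\mathbb E\,\rho(a,y+sG),\qquad
R(u,\sigma,\theta)=\mathbb E\,r\big(u+\sigma\sqrt{1-\theta^2}\,G,\ \sigma\theta\big),
$$

$$
\mu(\sigma)=\tfrac12\ln\Big(q+\frac{1-q}{\sigma^2}\Big).
$$

**Theorem 1.** *For either task, $(b,m,\delta)$ is achievable if and only if there are jointly distributed random variables $\sigma,\theta\in(0,1]$ and $U\in\mathbb R$, with $U\mid\sigma\sim N(0,1-\sigma^2)$, such that*

$$
\mathbb E\ln(1/\theta)\le b,\qquad \mathbb E\,\mu(\sigma)\le m,\qquad \mathbb E\,R(U,\sigma,\theta)\le\delta . \tag{4}
$$

**Explanation of Theorem 1.** An optimal encoder stores a noisy copy of the Bayes direction. The copy has relative error $\sigma$ and costs $\mu(\sigma)$ nats of memorization per dimension. On a new input, the encoder uses this copy to compute a preliminary score $U$. It then passes on a noisy copy of the input, which has relative error $\theta$ and costs $\ln(1/\theta)$ nats per dimension. The decoder knows the Bayes direction and corrects the score, leaving an error of $\sigma\theta$.

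The precision $\theta$ may depend on $U$, so the encoder can use what it has memorized to decide which inputs to forget. The theorem says that no other mechanism does better.

### 3.2 Regression: the output layer is optimal

**Theorem 2.** *For regression, $(b,m,\delta)$ is achievable if and only if*

$$
\delta\ \ge\ \frac{q(1-q)\,e^{-2b}}{e^{2m}-q}.
$$

*Consequently, for $0<\delta<q$,*

$$
I_{\min}(\delta)=I_{\rm out}(\delta)=\tfrac12\ln\Big(q+\frac{q(1-q)}{\delta}\Big)\ <\ I_{\rm in}(\delta)=\tfrac12\ln\frac q\delta,
$$

*and the minimum is attained only at $b=0$.*

**Explanation of Theorem 2.** Under the squared loss, a given improvement of the score is worth the same on every input. The encoder gains nothing by choosing among inputs, and the bottleneck term never lowers the optimal value of (1).

### 3.3 Classification: a hidden layer is optimal

Let $\delta_0=R(0,1,1)$ be the limiting excess risk of random guessing.

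**Theorem 3 (Main Theorem).** *For classification, the following hold.*

1. *For every $\delta\in(0,\delta_0)$, we have $I_{\min}(\delta)<I_{\rm out}(\delta)\le I_{\rm in}(\delta)$.*
2. *As $\delta\to0$, both $I_{\rm in}(\delta)$ and $I_{\rm out}(\delta)$ equal $\frac12\ln\frac1\delta+O(1)$.*
3. *As $\delta\to0$,*
$$
I_{\min}(\delta)=\frac32\ln\ln\frac1\delta+\ln\frac{2e\sqrt{1-q}}{3\sqrt\pi}+o(1),
$$
*and every minimizing pair $(b,m)$ satisfies $b=1+o(1)$.*

**Explanation of Theorem 3.** Write $L=\ln(1/\delta)$. An encoder with error $\sigma$ can classify an input by itself unless $|U|\lesssim\sigma\sqrt L$. These doubtful inputs have probability of order $\sigma\sqrt L$, and each needs order $L$ nats per dimension. The total cost is about $\ln(1/\sigma)+c\,\sigma L^{3/2}$, which is smallest when its second term equals one.

Neither end of a network can imitate this. A fixed encoder cannot tell which inputs are doubtful, and an output layer has no decoder to which it can defer them.

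## 4 Extensions

The term $M$ does not count information about the data distribution. One may prefer to count it, by using the unconditional information $I(\phi;S)$ under the prior on $w$.

**Corollary 1.** *Replace $M$ by the unconditional $I(\phi;S)$. Then Theorem 1 holds with $\mu(\sigma)=\ln(1/\sigma)$, and Theorem 3 holds with the factor $\sqrt{1-q}$ removed. For regression, the achievable set becomes $b+m\ge\frac12\ln(q/\delta)$.*

With this accounting, regression obeys a conservation law: each nat forgotten about the input must be paid for by one nat retained about the training set.

## 5 Proof Sketch

The complete proofs are in Appendix A. Theorems 2 and 3 are scalar calculations based on Theorem 1, and the "if" part of Theorem 1 is the construction of Section 3.1. We sketch the "only if" part.

**Step 1.** We reduce learning to predicting $T=\langle v,X\rangle/\sqrt d$, where $v\sim N(0,I_d)$ points along $\bar w$. The encoder is a message from the holder of $v$ to the holder of $X$, and $Z$ is the reply. Given both messages, $v$ and $X$ remain independent.

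**Step 2.** We reveal $o(d)$ further nats about each vector, chosen so that the centered inner product becomes conditionally Gaussian. This is needed because second moments do not determine the 0–1 loss.

**Step 3.** We define $\sigma$ and $\theta$ from the determinants of the two conditional covariances. Entropy inequalities give the first two constraints in (4). The Gaussian part of $T$ has variance at least $\sigma^2\theta^2$.

**Step 4.** We apply Step 2 again, to the state before the reply. This shows that the encoder chooses $\theta$ while a Gaussian part of $T$ with variance $\sigma^2$ is still unknown to it. Comparing the two decompositions of $T$ gives the third constraint.

## 6 Related Works

Bassily et al. (2018) and Brown et al. (2021) gave tasks on which accurate models must retain information about their training sets. Feldman et al. (2025) studied the same conditional quantity as our $M$. For Gaussian cluster identification they proved a lower bound of order $d/n$ and matched it up to logarithms for $n\le\sqrt d$. Ngampruetikorn and Schwab (2022) used the Gaussian information bottleneck (Chechik et al., 2005) to trade this quantity against information about the teacher in linear regression. Their analysis is the closest precedent for the case $b=0$ of Theorem 2. These works charge the entire model, so they do not address hidden layers.

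Achille and Soatto (2018) bounded the information in the activations from above by a measure of information in the weights, under a multiplicative noise model. Our lower bounds apply to every learner of a given accuracy.

Step 1 connects our problem with the communication complexity of inner products (Chakrabarti and Regev, 2012; Hadar et al., 2019). The linear lower bounds for Gap-Hamming in those papers do not resolve the dependence on $\delta$, which is where the layers differ. Concentrating effort near a preliminary decision boundary is the idea of margin-based active learning (Balcan et al., 2007).

Step 2 follows the idea of pinning and of low-entropy measure decompositions (Montanari, 2008; Raghavendra and Tan, 2012; Eldan, 2020), combined with Stein's method. Jiang et al. (2020) studied Gaussian approximation of inner products of log-concave vectors. We use this step only as a tool and prove the version that we need, without claiming priority or optimality for it.

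## 7 Conclusion

We determined the trade-off between the two terms of (1) for two basic tasks. The minimum over layers gains nothing for an optimal regressor and gains exponentially for an optimal classifier.

The results concern the main factor (1), and not the remaining terms in the bound of Kawaguchi et al. They take $d\to\infty$ before $\delta\to0$. They describe the best possible learner, and we leave open whether gradient training finds the gate that attains the minimum.

## A Proofs

### A.1 Proofs of Key Lemmas

#### A.1.1 Reduction to an inner product

Let $v=\chi_d\,\bar w/|\bar w|$, where $\chi_d$ is an independent chi variable with $d$ degrees of freedom. (Here and below, a zero vector is assigned a uniformly random direction.) The pair $(w,v)$ is rotation invariant, so $v\sim N(0,I_d)$. Put $T=\langle v,X\rangle/\sqrt d$ and $\tilde w=w-\bar w$.

**Lemma 1.**

(a) *We have $\mathbb E|\bar w-\sqrt q\,v|^2=o(d)$. Moreover, $|\tilde w|^2/d\to1-q$ and $\langle v,w\rangle/d\to\sqrt q$ in $L^1$.*

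(b) *For any learners, $\mathcal E=\mathbb E\rho(g(Z),T)+o(1)$, provided that either side is bounded.*

(c) *For any learners, $B\le I(X;Z|\phi)\le B+O(1)$.*

*Proof.* (a) The variables $|\bar w|^2/d\le\mathbb E[|w|^2/d\mid S]$ are uniformly integrable, so (2) holds in $L^1$. By (3), $\mathbb E\langle\tilde w,\bar w\rangle^2\le d$. The claims follow because $|w|^2/d$ and $\chi_d^2/d$ tend to one in $L^1$.

(b) In regression, $\mathcal E=\mathbb E(g(Z)-\langle\bar w,X\rangle/\sqrt d)^2$, and (a) applies. In classification, $\mathcal E=\frac12\mathbb E(|\bar Y|-g(Z)\bar Y)$ with $\bar Y=\mathbb E[Y|S,X]$. Let $Y^*$ be a label for $X$ generated by an independent posterior sample $w^*$. Then

$$
\mathbb E(\bar Y-\psi(T))^2=\mathbb E\,(Y-\psi(T))(Y^*-\psi(T)).
$$

By (a) and (3), the Gram matrix of $(v,w,w^*)/\sqrt d$ converges. The inner products of these three vectors with $X$ therefore converge in law to $(G,\ \sqrt q\,G+\sqrt{1-q}\,G_1,\ \sqrt q\,G+\sqrt{1-q}\,G_2)$. In the limit, the two labels are independent given $G$, each with mean $\psi(G)$. Hence the displayed quantity tends to zero.

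(c) By the chain rule, $I(X;Z|\phi)=I(X,Y;Z|w,\phi)=B+I(Y;Z|w,\phi)$. The last term is at most $I(Y;X|w)$, which is at most $\ln2$ in classification and $\frac12\ln(1+\tau^{-2})$ in regression. ∎

#### A.1.2 Splitting a distribution into regular pieces

Here all laws $\nu$ are supported on a fixed finite subset of the ball of radius $2\sqrt d$, and $C$ denotes absolute constants. For $x\sim\nu$, write $\bar x_\nu=\mathbb Ex$ and $\tilde x=x-\bar x_\nu$. A *splitting* of $\nu$ is a representation $\nu=\mathbb E\nu_V$ with a finite random index $V$. Its cost is $I(x;V)=H(\nu)-\mathbb EH(\nu_V)$.

Fix $\lambda\ge1$. Call $\nu$ *light* if $\nu(\langle u,\tilde x\rangle>t)\le e^{1-t^2/\lambda}$ for all unit vectors $u$ and all $t\ge0$. The light laws form a compact set. By standard sub-Gaussian estimates, they satisfy $\mathbb Ee^{\langle u,\tilde x\rangle}\le e^{C\lambda|u|^2}$ and $\mathbb E\langle u,\tilde x\rangle^4\le C\lambda^2|u|^4$ for all $u$.

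Let $c_1\le1$ be a small absolute constant, chosen below, and put $c_\lambda=c_1/\sqrt\lambda$. Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$
k(x,y)=\exp\big(c_\lambda\langle x,y\rangle/\sqrt d\big).
$$

Call $\nu$ *$\lambda$-regular* if it is light and

$$
\operatorname{Var}\big(h(\tilde x)-\langle\tilde x,\mathbb E\nabla h(\tilde x)\rangle\big)\le\frac{2\lambda}{d}\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H. \tag{5}
$$

**Lemma 2.** *Every law has a splitting into $\lambda$-regular laws with cost at most $Cd/\lambda$.*

*Proof.* The maxima below exist by compactness and Carathéodory's theorem.

*Step 1: light splittings.* Put $J(\nu)=|\bar x_\nu|^2+\lambda H(\nu)$, and take a splitting that maximizes $\mathbb EJ(\nu_V)$. Suppose that a piece gives probability $p>0$ to $\{\langle u,\tilde x\rangle>t\}$. Splitting it along this event raises the average squared mean by at least $pt^2$ and costs at most $p\ln(e/p)$. Maximality gives $t^2\le\lambda\ln(e/p)$. Thus every $\nu$ has a splitting into light laws with $\mathbb EJ(\nu_V)\ge J(\nu)$.

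*Step 2: a convex potential.* Put $\Psi_\nu=\mathbb E\,k(\tilde x,\cdot)\in\mathcal H$, so that $\langle h,\Psi_\nu\rangle=\mathbb Eh(\tilde x)$. If $\nu$ is light, then $\mathbb E\,k(\tilde x,y)^2\le C$ for $|y|\le4\sqrt d$. Differentiating under the expectation and using Cauchy–Schwarz, we get

$$
\|\Psi_\nu\|^2\le C,\qquad
\|\partial_u\Psi_\nu\|^2\le Cc_1^2|u|^2/d,\qquad
\sup_{|y|\le4\sqrt d}|\partial_u^2\Psi_\nu(y)|\le Cc_1^2|u|^2/d .
$$

Consider a splitting of a light $\nu$ into light laws. Write $\Psi=\Psi_\nu$, $\Psi_V=\Psi_{\nu_V}$ and $\Delta=\bar x_{\nu_V}-\bar x_\nu$. Then $\tilde x=(x-\bar x_{\nu_V})+\Delta$ and $\mathbb E\Delta=0$. Taylor's formula gives

$$
\|\Psi\|^2=\mathbb E\Psi(\tilde x)=\mathbb E\langle\Psi,\Psi_V\rangle+\mathbb E\langle\partial_\Delta\Psi,\Psi_V-\Psi\rangle+O\big(c_1^2\,\mathbb E|\Delta|^2/d\big).
$$

It follows that $|\mathbb E\langle\Psi,\Psi_V-\Psi\rangle|\le\frac14\mathbb E\|\Psi_V-\Psi\|^2+Cc_1^2\,\mathbb E|\Delta|^2/d$. For small enough $c_1$, the potential $Q(\nu)=|\bar x_\nu|^2+d\|\Psi_\nu\|^2$ therefore satisfies

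$$
\mathbb EQ(\nu_V)-Q(\nu)\ \ge\ \tfrac12\,\mathbb E\big(|\Delta|^2+d\,\|\Psi_V-\Psi\|^2\big). \tag{6}
$$

*Step 3: the splitting.* Among splittings of the given law into light laws, take one that maximizes $\mathbb E(J+Q)(\nu_V)$. By Step 1, the maximum is at least $\lambda$ times the entropy of the given law. On light laws, $|\bar x_\nu|^2+Q(\nu)\le Cd$. Hence the cost is at most $Cd/\lambda$.

*Step 4: regularity.* Let $\nu$ now denote one piece, and let $f$ have mean zero and variance one under $\nu$. For small $\varepsilon$ and a uniform sign $\zeta$, split $\nu$ into the laws $(1+\zeta\varepsilon f)\nu$. This costs at most $\varepsilon^2$, since relative entropy is at most the $\chi^2$ divergence. Split both laws further by Step 1, and let $V$ record both stages.

We obtain a light splitting of $\nu$ with $\mathbb EJ(\nu_V)\ge J(\nu)-\lambda\varepsilon^2$. By maximality and (6),

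$$
\mathbb E|\Delta|^2+d\,\mathbb E\|\Psi_V-\Psi\|^2\le2\lambda\varepsilon^2 . \tag{7}
$$

Let $h$ be a finite linear combination of kernel functions, so that its derivatives also lie in $\mathcal H$. Taylor's formula and (7) give

$$
\varepsilon\,\mathbb E[f\,h(\tilde x)]=\mathbb E[\zeta h(\tilde x)]
=\mathbb E[\zeta\langle h,\Psi_V-\Psi\rangle]+\mathbb E[\zeta\langle\partial_\Delta h,\Psi\rangle]+O(\varepsilon^2),
$$

with an implied constant independent of $\varepsilon$. By (7), the first term on the right is at most $\varepsilon\|h\|\sqrt{2\lambda/d}$. Since $\mathbb E[\zeta\Delta]=\varepsilon\mathbb E[f\tilde x]$, the second equals $\varepsilon\langle\mathbb E[f\tilde x],\mathbb E\nabla h(\tilde x)\rangle$. Divide by $\varepsilon$, let $\varepsilon\to0$, and maximize over $f$. This proves (5) for such $h$. The general case follows by density, because values and derivatives at a point are continuous functionals on $\mathcal H$. ∎

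**Lemma 3.** *Let $x,y$ be independent with $\lambda$-regular laws and covariances $A,A'$. Put $W=\langle\tilde x,\tilde y\rangle/\sqrt d$ and $\omega^2=\operatorname{tr}(AA')/d$. For complex functions with $|f_1|,|f_2|\le1$, and for $|t|\le\lambda$,*

$$
\big|\mathbb E\big[f_1(x)f_2(y)\,(e^{itW}-e^{-t^2\omega^2/2})\big]\big|\le C(\lambda)\,d^{-1/4}.
$$

*Proof.* Implied constants depend only on $\lambda$. By lightness, $A,A'\preceq O(1)I$. If $y'$ is an independent copy of $y$, then $W'=\langle\tilde y,\tilde y'\rangle/\sqrt d$ is $O(1)$-sub-Gaussian, because $|\tilde y'|\le4\sqrt d$.

Expanding in power series shows that $e_{\tilde y}(z)=e^{it\langle\tilde y,z\rangle/\sqrt d}$ belongs to the complexification of $\mathcal H$, with $\langle e_{\tilde y},e_{\tilde y'}\rangle=e^{t^2W'/c_\lambda}$. Inequality (5) extends to this space by taking real and imaginary parts.

The function $h=\mathbb E[f_2(y)e_{\tilde y}]$ has $\|h\|=O(1)$, and $|\nabla h|=O(d^{-1/2})$ everywhere. Thus (5) gives $\operatorname{Var}h(\tilde x)=O(1/d)$. Using this, and then the same fact with $x$ and $y$ exchanged, we obtain

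$$
\mathbb E[f_1f_2e^{itW}]=\mathbb Ef_1\,\mathbb Ef_2\,F(t)+O(d^{-1/2}),\qquad F(t):=\mathbb Ee^{itW}. \tag{8}
$$

Next put $h_j=\mathbb E[\tilde y_je_{\tilde y}]$. Then $\sum_j\|h_j\|^2=\sqrt d\,\mathbb E[W'e^{t^2W'/c_\lambda}]=O(\sqrt d)$. By (5), Cauchy–Schwarz and $\operatorname{tr}A\le4d$,

$$
F'(t)=\frac i{\sqrt d}\sum_j\mathbb E[\tilde x_jh_j(\tilde x)]
=\frac i{\sqrt d}\sum_{j,l}A_{jl}\,\mathbb E\,\partial_lh_j(\tilde x)+O(d^{-1/4}).
$$

The main term equals $-t\,\mathbb E[(\tilde y^\top A\tilde y/d)\,e^{itW}]$. The function $\tilde y^\top A\tilde y/d$ is $O(1)$ and has mean $\omega^2$. So (8) gives $F'(t)=-t\omega^2F(t)+O(d^{-1/4})$. Solve this equation with $F(0)=1$ and substitute into (8). ∎

#### A.1.3 Extracting a Gaussian part

Fix $\lambda_d\to\infty$ so slowly that $C(\lambda_d)d^{-1/4}\to0$. If $|x|\le2\sqrt d$, let $\dot x$ be $x$ with each coordinate rounded toward zero to a multiple of $1/d$. Otherwise let $\dot x=0$. Then $\mathbb E|X-\dot X|^2=\mathbb E|v-\dot v|^2=o(1)$, and $\dot T=\langle\dot v,\dot X\rangle/\sqrt d$ satisfies $\mathbb E(T-\dot T)^2=o(1)$. For a sequence $\eta=\eta_d\downarrow0$, write

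$$
A_\eta=A+\eta I,\qquad s(A)=(\det A_\eta)^{1/(2d)}.
$$

**Lemma 4.** *Let $\xi,\xi'$ be random vectors of fixed dimension. Suppose that, given $\Pi$, the pairs $(v,\xi)$ and $(X,\xi')$ are independent, and $\dot v,\dot X$ have $\lambda_d$-regular laws with covariances $A,A'$. Put $s=s(A)s(A')$. Then every limit in law of $(T,s,\xi,\xi')$ has a representation $T=U+sG$, with $G$ independent of $(U,s,\xi,\xi')$.*

*Proof.* Define $W$ and $\omega$ as in Lemma 3, conditionally on $\Pi$. Given $\Pi$, the difference $U_0=\dot T-W$ is a function of $\dot v$ plus a function of $\dot X$. It is therefore orthogonal to $W$, so $\mathbb EU_0^2+\mathbb E\omega^2=\mathbb E\dot T^2$ is bounded. Pass to a subsequence along which $W$ and $\Xi=(U_0,\omega,s,\xi,\xi')$ converge jointly in law.

Given $\Pi$, each character $e^{i\langle z,\Xi\rangle}$ is a function of $(\dot v,\xi)$ times a function of $(\dot X,\xi')$. Averaging over $\xi,\xi'$ and applying Lemma 3 gives

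$$
\mathbb E\big[e^{i\langle z,\Xi\rangle}(e^{itW}-e^{-t^2\omega^2/2})\big]\to0 .
$$

In the limit, then, $W\mid\Xi\sim N(0,\omega^2)$. By the arithmetic–geometric mean inequality,

$$
s^2\le\operatorname{tr}(A_\eta A'_\eta)/d\le\omega^2+8\eta+\eta^2 .
$$

Thus $s\le\omega$ in the limit. Write $W=sG+\sqrt{\omega^2-s^2}\,G'$, and take $U=U_0+\sqrt{\omega^2-s^2}\,G'$. ∎

### A.2 Completing the Proof of Theorem 1 with Key Lemmas

#### A.2.1 Sufficiency

Fix a law of $(\sigma,U,\theta)$ satisfying (4). Let $N,N'\sim N(0,I_d)$ be independent noises. The learner computes $v$, draws $\sigma$, and stores in the encoder $\sigma$ and

$$
\hat v=(1-\sigma^2)v+\sigma\sqrt{1-\sigma^2}\,N .
$$

Given $(\sigma,\hat v)$, we have $v-\hat v\sim N(0,\sigma^2I)$. On input $X$, the encoder computes

$$
U=\sqrt{1-\sigma^2}\,\Big(\sqrt{1-1/d}\ \langle\hat v/|\hat v|,X\rangle+G_0/\sqrt d\Big)
$$

and draws $\theta$ from its prescribed law given $(\sigma,U)$. It outputs $Z=(U,\theta,\hat X)$, where

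$$
\hat X=(1-\theta^2)X+\theta\sqrt{1-\theta^2}\,N' .
$$

The triple $(\sigma,U,\theta)$ has exactly the prescribed law. The decoder computes $U'=U+\langle v-\hat v,\hat X\rangle/\sqrt d$. It predicts $\sqrt q\,U'$ in regression and $\operatorname{sign}U'$ in classification. These are the minimizers in the definition of $r(U',\sigma\theta)$.

*Memorization.* By Lemma 1(a), $\mathbb E|v-\sqrt q\,w|^2/d\to1-q$. The capacity formula for the Gaussian channel gives

$$
M\le I(\hat v;v\mid w,\sigma)\le\tfrac d2\,\mathbb E\ln\big(1+(\sigma^{-2}-1)(1-q+o(1))\big)=d\,\mathbb E\mu(\sigma)+o(d).
$$

*Representation.* We have $I(X;U,\theta|\phi)\le\frac12\ln d$. Comparing the conditional law of $\hat X$ with $N(0,(1-\theta^2)I)$ gives

$$
I(X;\hat X\mid\phi,U,\theta)\le\mathbb E\big[d\ln(1/\theta)+\tfrac12(1-\theta^2)(|X|^2-d)\big]\le db+O(\sqrt d).
$$

Hence $B\le db+o(d)$ by Lemma 1(c).

*Risk.* Up to a term that vanishes in $L^2$,

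$$
T=U+\langle v-\hat v,\hat X\rangle/\sqrt d+\langle v-\hat v,X-\hat X\rangle/\sqrt d .
$$

Given $(\phi,X,Z)$, the last two terms are centered and jointly Gaussian. Their covariance matrix is $\sigma^2\operatorname{diag}(1-\theta^2,\theta^2)$, up to an error that vanishes in $L^1$. Thus $\mathbb E\rho(g(Z),T)\to\mathbb ER(U,\sigma,\theta)$. The discontinuity of the sign is harmless: the limit of $U'$ has an atom at zero only on $\{\sigma=\theta=1\}$, where $U'=0$ for every $d$. Lemma 1(b) completes this direction.

#### A.2.2 Necessity

Take learners that achieve $(b,m,\delta)$, and let $\chi_d$ be independent of their randomness. Apply Lemma 2, with $\lambda=\lambda_d$, to three laws:

- the law of $\dot v$ given $\phi$, which yields an index $V$;
- the law of $\dot X$ given $(\phi,Z)$, which yields an index $V'$;
- the unconditional law of $\dot X$, which yields an index $V''$.

Each index is drawn from its rounded vector and the stated conditioning variables, using fresh randomness, and each costs $o(d)$. The splittings solve compact finite-dimensional maximization problems, so they can be selected measurably. Define

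$$
A=\operatorname{Cov}(\dot v\mid\phi,V),\qquad A'=\operatorname{Cov}(\dot X\mid\phi,Z,V'),\qquad A''=\operatorname{Cov}(\dot X\mid V''),
$$

and put $\sigma=s(A)$, $\theta=s(A')$, $\theta''=s(A'')$ and $a=g(Z)$. Several mean squared errors below are $o(d)$ and do not depend on $\eta$. We let $\eta\to0$ so slowly that they are $o(\eta d)$.

The vector $(T,a,\sigma,\theta,\theta'')$ is tight, so we pass to a subsequence along which it converges in law. We have $\sigma^2\le5$ and $\sigma^2\le\mathbb E[|v|^2/d\mid\phi,V]+\eta$, where the last expression tends to one in $L^1$. The same holds for $\theta$ and $\theta''$. All three limits are therefore at most one.

*Step 1: the constraint on $b$.* Bound the conditional entropy of $X$ by its cross-entropy with the Gaussian of mean $\mathbb E[\dot X|\phi,Z,V']$ and covariance $A'_\eta$. This gives

$$
\mathsf h(X\mid\phi,Z,V')\le\tfrac d2\ln(2\pi e)+d\,\mathbb E\ln\theta+o(d).
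$$

By Lemma 1(c), it follows that

$$
d\,\mathbb E\ln(1/\theta)\le I(X;Z,V'\mid\phi)+o(d)\le B+o(d).
$$

By Fatou's lemma, the limit satisfies $\mathbb E\ln(1/\theta)\le b$. In particular, $\theta>0$. The same argument gives $\mathbb E\ln(1/\theta'')\le0$, so $\theta''=1$ in the limit.

*Step 2: the constraint on $m$.* Let $v_\perp$ be the component of $v$ orthogonal to $w$. Given $w$, its direction is uniform in $w^\perp$. Using fresh variables $G$ and $\chi_{d-1}$, put

$$
v'=\sqrt q\,w+\sqrt{1-q}\,\Big(G\,\frac w{|w|}+\chi_{d-1}\frac{v_\perp}{|v_\perp|}\Big),\qquad \tilde w'=w-\sqrt q\,v' .
$$

Then $v'\mid w\sim N(\sqrt q\,w,(1-q)I)$. By Lemma 1(a), both $\mathbb E|v'-\dot v|^2$ and $\mathbb E|\tilde w'-\tilde w|^2$ are $o(d)$. Data processing gives

$$
I(\phi,V;v'\mid w)\le I(\phi;S\mid w)+I(V;\dot v\mid\phi)=M+o(d). \tag{9}
$$

Since $\mathbb E[\tilde w\mid S,v,\phi,V]=0$, the vector $\tilde w$ is centered and uncorrelated with $\dot v$ given $(\phi,V)$. Let $\Sigma$ be its conditional covariance. By Lemma 1(a), $\operatorname{tr}\Sigma/d\to1-q$ in $L^1$.

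Put $\Gamma=(A_\eta^{-1}+q\Sigma_\eta^{-1})^{-1}$ and $v_0=\mathbb E[\dot v|\phi,V]$. The vector $v_1=\Gamma(A_\eta^{-1}v_0+\sqrt q\,\Sigma_\eta^{-1}w)$ is a function of $(w,\phi,V)$, and

$$
\Gamma^{-1/2}(v'-v_1)=\Gamma^{1/2}A_\eta^{-1}(v'-v_0)-\sqrt q\,\Gamma^{1/2}\Sigma_\eta^{-1}\tilde w' .
$$

Both matrix coefficients on the right have norm at most $\eta^{-1/2}$, because $\Gamma\preceq A_\eta$ and $q\Gamma\preceq\Sigma_\eta$. Replacing $(v',\tilde w')$ by $(\dot v,\tilde w)$ therefore changes the right side by $o(\sqrt d)$ in $L^2$. After this replacement, its conditional second moment is

$$
\operatorname{tr}\Gamma\big(A_\eta^{-1}AA_\eta^{-1}+q\,\Sigma_\eta^{-1}\Sigma\,\Sigma_\eta^{-1}\big)\le d .
$$

Cross-entropy with $N(v_1,\Gamma)$ now gives

$$
\mathsf h(v'\mid w,\phi,V)\le\tfrac d2\ln(2\pi e)+\tfrac12\mathbb E\ln\det\Gamma+o(d).
$$

By Minkowski's determinant inequality and the arithmetic–geometric mean inequality,

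$$
\det(\Gamma^{-1})^{1/d}\ge\sigma^{-2}+\frac q{\operatorname{tr}\Sigma/d+\eta}.
$$

Combine the last two displays with (9) and $\mathsf h(v'|w)=\frac d2\ln(2\pi e(1-q))$. By Fatou's lemma, the limit satisfies $\mathbb E\mu(\sigma)\le m$. In particular, $\sigma>0$.

*Step 3: what the decoder does not know.* Given $\phi$, the collections $(S,w,v,g,V)$ and $(X,Z,V',V'')$ are independent. Lemma 4 therefore applies with $\Pi=(\phi,V,Z,V')$ and $\xi=(a,\sigma,\theta)$. In the limit,

$$
T=U'+\sigma\theta\,G',\qquad G'\text{ independent of }(U',a,\sigma,\theta). \tag{10}
$$

The function $\rho$ is continuous and nonnegative. Lemma 1(b) and Fatou's lemma give

$$
\delta\ge\mathbb E\rho(a,T)\ge\mathbb E\,r(U',\sigma\theta).
$$

*Step 4: what the encoder does not know.* The pair $(X,V'')$ is independent of $(\phi,V)$. Hence Lemma 4 also applies with $\Pi=(\phi,V,V'')$, $\xi=\sigma$ and $\xi'=\theta$. Since $\theta''\to1$, the limit satisfies

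$$
T=U+\sigma G,\qquad G\text{ independent of }(U,\sigma,\theta). \tag{11}
$$

Moreover, $T\mid\sigma\sim N(0,1)$ in the limit, because $X$ is independent of $(v,\sigma)$ and $|v|^2/d\to1$. Dividing conditional characteristic functions in (11) gives $U\mid\sigma\sim N(0,1-\sigma^2)$.

Finally, compare the characteristic functions of (10) and (11) given $(\sigma,\theta)$. They show that $U'$ has the same conditional law as $U+\sigma\sqrt{1-\theta^2}\,G$. Thus $\mathbb ER(U,\sigma,\theta)=\mathbb E\,r(U',\sigma\theta)\le\delta$, and (4) holds. ∎

### A.3 Proof of Theorem 2

In regression, $R(u,\sigma,\theta)=q\sigma^2\theta^2$. The function $\mu$ is convex and increasing in $t=\ln(1/\sigma)$. By Jensen's inequality, (4) implies $e^{2\mathbb Et}\le(e^{2m}-q)/(1-q)$ and $\delta\ge q\,e^{-2\mathbb Et-2b}$. Constant $\sigma$ and $\theta$ attain equality, which proves the description of the achievable set.

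That description is equivalent to $e^{2(b+m)}\ge q\,e^{2b}+q(1-q)/\delta$, and the remaining claims follow. ∎

### A.4 Proof of Theorem 3

Here the constants $c,C>0$ may depend on $q$ and $\tau$.

**Lemma 5.** *In classification, $R(u,\sigma,\theta)$ is nondecreasing in $\theta$. With $z=|u|/\sigma$,*

$$
c\,\sigma\theta^2\exp\Big(-\frac{(z+1)^2}{2-\theta^2}\Big)\le R(u,\sigma,\theta)\le\kappa\,\sigma\theta^2e^{-z^2/2}.
$$

*Proof.* Exchanging a minimum and an expectation gives $r(y,s)\ge\mathbb E\,r(y+\sqrt{s^2-s'^2}\,G,s')$ for $s'\le s$. This proves monotonicity.

Put $s=\sigma\theta$, and let $\gamma_s$ be the density of $N(0,s^2)$. Since $|\psi(t)|\le\kappa|t|$,

$$
r(y,s)\le\kappa\,\mathbb E(sG-|y|)_+\le\kappa s^2\gamma_s(y).
$$

Averaging over $y\sim N(u,\sigma^2-s^2)$ gives $R\le\kappa s^2\gamma_\sigma(u)$, which implies the upper bound.

For the lower bound, put $T_j=y+sG_j$. Since $\psi(s)\ge cs$ for $s\le1$,

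$$
r(y,s)\ge cs\min\{\mathbb P(T_1\ge s),\mathbb P(T_2\le-s)\}\ge cs\,\mathbb P(T_1\ge s,\ T_2\le-s).
$$

When $y\sim N(u,\sigma^2-s^2)$, the half-difference $(T_1-T_2)/2\sim N(0,s^2/2)$ is independent of the half-sum $(T_1+T_2)/2\sim N(u,\sigma^2-s^2/2)$. The last event holds if the half-difference is at least $2s$ and the half-sum lies in $[-s,s]$. The first condition has constant probability. The second has probability at least $c\,\theta\exp(-(z+1)^2/(2-\theta^2))$. ∎

**Proof of part 2.** Put $\bar R(s)=R(0,1,s)$. By Lemma 5, $cs^2\le\bar R(s)\le\kappa s^2$.

If $m=0$ in (4), then $\sigma=1$ and $U=0$, so the risk is $\mathbb E\bar R(\theta)$. If $b=0$, then $\theta=1$, so the risk is $\mathbb E\bar R(\sigma)$. Also,

$$
\ln(1/s)+\tfrac12\ln(1-q)\le\mu(s)\le\ln(1/s).
$$

This gives $I_{\rm out}\le I_{\rm in}$. Jensen's inequality bounds both from below by $\frac12\ln(1/\delta)-C$. Constant choices of $\theta$ and $\sigma$ give the matching upper bounds.

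**Proof of part 1.** Fix $\delta\in(0,\delta_0)$, on which the constants in this part may also depend. Take $(\sigma,U)$, with $\theta=1$, that attains $m_0=I_{\rm out}(\delta)$ in (4). Since $\delta<\delta_0$, we have $\mathbb P(\sigma<1)>0$. Hence $m_0>0$, and $\mathbb P(\sigma_0\le\sigma\le1-\sigma_0)>0$ for some $\sigma_0>0$.

For small $\varepsilon$, the event $\{\sigma_0\le\sigma\le1-\sigma_0,\ |U|\le\varepsilon\sigma\}$ has probability $\Theta(\varepsilon)$. On this event, change $\theta$ to $\sqrt{1-\varepsilon^2}$. This raises $b$ to $O(\varepsilon^3)$. To compute the gain in risk, put

$$
\psi_s(y)=\mathbb E\psi(y+sG)=\psi\big(y/\sqrt{1+\kappa^2s^2}\big).
$$

Then $r(y,s)=\frac12\mathbb E|\psi(y+sG)|-\frac12|\psi_s(y)|$. On the chosen event, with $D=\psi_{\sigma\theta}(U+\sigma\varepsilon G)$ and expectations over $G$,

$$
R(U,\sigma,1)-R(U,\sigma,\theta)=\tfrac12\big(\mathbb E|D|-|\mathbb ED|\big)=\min\{\mathbb ED_+,\mathbb ED_-\}\ge c\varepsilon .
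$$

The last inequality follows from the events $G\ge2$ and $G\le-2$. The risk therefore falls by at least $c\varepsilon^2$.

Now replace $(\sigma,U,\theta)$ by $(1,0,1)$ with probability $p=c\varepsilon^2/\delta_0$, independently of everything else. The risk stays at most $\delta$. The total cost is at most $(1-p)m_0+O(\varepsilon^3)$, which is less than $m_0$ for small $\varepsilon$.

**Proof of part 3.** Put $L=\ln(1/\delta)$ and $z=|U|/\sigma$. For fixed $\sigma$ and $U\sim N(0,1-\sigma^2)$, define

$$
K(\sigma,L)=\tfrac12\,\mathbb E\,(L-z^2/2)_+ .
$$

This is nondecreasing in $\sigma$, since the variance of $U/\sigma$ decreases with $\sigma$. Uniformly over $\sigma\le1/L$, the density of $U$ on $\{z^2\le2L\}$ is $(1+o(1))/\sqrt{2\pi}$. For such $\sigma$,

$$
K(\sigma,L)=(1+o(1))\frac{\sigma}{\sqrt{2\pi}}\cdot\frac{(2L)^{3/2}}3=(1+o(1))\,c_0\,\sigma L^{3/2},\qquad c_0=\frac2{3\sqrt\pi}. \tag{12}
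$$

For the upper bound, take $\sigma=1/(c_0L^{3/2})$ and $\theta^2=\min\{1,\delta e^{z^2/2}\}$. By Lemma 5, $R\le\kappa\sigma\delta\le\delta$ for small $\delta$. The costs are $b=K(\sigma,L)=1+o(1)$ and $m=\ln(c_0\sqrt{1-q}\,L^{3/2})+o(1)$. Their sum is the claimed value.

For the lower bound, take any variables satisfying (4). By Markov's inequality, the event $\Omega=\{R(U,\sigma,\theta)\le\delta L^3\}$ fails with probability at most $L^{-3}$. Suppose that $\Omega$ holds, $\sigma\ge L^{-2}$ and $z^2\le2L$. Then Lemma 5 gives

$$
\delta L^3\ge R(U,\sigma,\theta/L)\ge cL^{-4}\theta^2\exp\big(-z^2/2-C\sqrt L\big).
$$

Put $L'=L-C'\sqrt L$, with $C'$ large enough. It follows that, on the whole event $\{\sigma\ge L^{-2}\}$,

$$
\ln(1/\theta)+L\,\mathbf 1_{\Omega^c}\ge\tfrac12(L'-z^2/2)_+ .
$$

For any fixed $\beta>0$, conditioning on $\sigma$ now yields

$$
\beta b+m\ge\inf_{0<\sigma\le1}\big[\mu(\sigma)+\beta K(\sigma,L')\,\mathbf 1\{\sigma\ge L^{-2}\}\big]-\beta L^{-2}.
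$$

For $\sigma<L^{-2}$, the bracket is at least $2\ln L-C$. For $\sigma>1/L$, it is at least $c\beta\sqrt L$, by monotonicity and (12). In the remaining range it is at least $\ln(\sqrt{1-q}/\sigma)+(1-o(1))\beta c_0\sigma L^{3/2}$. Minimizing over $\sigma$ gives

$$
\beta b+m\ge\ln\big(e\,c_0\sqrt{1-q}\,L^{3/2}\big)+\ln\beta-o(1). \tag{13}
$$

The case $\beta=1$ matches the upper bound. For a minimizing pair, subtracting $b+m$ from (13) gives $(\beta-1)b\ge\ln\beta-o(1)$. Letting $\beta\downarrow1$ gives $\liminf b\ge1$, and letting $\beta\uparrow1$ gives $\limsup b\le1$. ∎

### A.5 Proof of Corollary 1

In Section A.2.1, we have $I(\phi;S)\le I(\hat v;v\mid\sigma)=d\,\mathbb E\ln(1/\sigma)$. In Section A.2.2, replace Step 2 by the argument of Step 1 applied to $v$. This gives

$$
d\,\mathbb E\ln(1/\sigma)\le I(\phi,V;v)+o(d)\le I(\phi;S)+o(d).
$$

Thus Theorem 1 holds with $\mu(\sigma)=\ln(1/\sigma)$. The calculations of Sections A.3 and A.4, with this choice of $\mu$, give the remaining statements. ∎
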